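\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Par}{\mathcal{P}}
\newcommand{\Nb}{\mathcal{O}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ha}{\mathcal{H}^{d-1}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}

\title{A continuum limit for evolutionary algorithms\\ based on non-dominated sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}

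\begin{document}
\maketitle

\begin{abstract}
Non-dominated sorting is the selection step of NSGA-II and related evolutionary algorithms. Its Hamilton--Jacobi continuum limit is known for independent samples. We prove a large-population limit for the evolutionary algorithm itself. We consider $d$ smooth objectives of $m\geq d$ variables with a nondegenerate interior Pareto set, and offspring drawn from a continuous density that is positive near the first parent. A population of size $N$ takes of order $N^\kappa$ generations to become a single front, where $\kappa=\frac{m-d+1}{2(d-1)}$. In generations $1\ll t\ll N^\kappa$, and provided $m>3(d-1)$ if crossover is used, the population converges to an equilibrium distribution with full support on the Pareto set. The limit is the same for crowding distance and for every other tie-breaking rule, and we find the joint law of positions, errors and ranks with exact constants. We also show that sorting alone prevents genetic drift on these problems: when ties are broken at random, any given neighborhood of a Pareto point stays populated for $\exp(N^c)$ generations with probability tending to one.
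\end{abstract}

\section{Introduction}

Non-dominated sorting ranks a finite set of candidate solutions to a multiobjective problem
\begin{equation}\label{eq:problem}
\min\{F(x)\,:\,x\in K\},\qquad F=(f_1,\dots,f_d),\quad K\subset\R^m.
\end{equation}
One candidate dominates another if it is at least as good in every objective and better in one. The undominated candidates form the first front, those that become undominated once the first front is deleted form the second, and so on. Goldberg~\cite{goldberg} proposed this ranking as the selection step of a genetic algorithm. In the best known implementation, NSGA-II~\cite{nsga2}, a population of $N$ points breeds $N$ offspring, all $2N$ points are sorted, and the best $N$ survive. Ties in the last admitted front are decided by a secondary criterion, the crowding distance, whose purpose is to spread the population out. Diversity mechanisms have been part of such algorithms from the start~\cite{goldberg,fonseca,srinivas}. The usual reasoning is that sorting cannot distinguish points on the same front, so that sampling noise, known as \emph{genetic drift}, would otherwise gather the population on a small part of the Pareto set.

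For independent samples, the asymptotics of sorting are well understood. The index of the front containing a point is the length of a longest chain ending there, a quantity studied by Hammersley~\cite{hammersley}, Bollob\'as and Winkler~\cite{bw}, and Deuschel and Zeitouni~\cite{dz}. Calder, Esedo\=glu and Hero~\cite{ceh1} proved that the ranks of $n$ independent points with density $f$, divided by $n^{1/d}$, converge to $c_dd^{-1}U$. Here $c_d$ is the Bollob\'as--Winkler constant and $U$ is the monotone viscosity solution of
\[
\text{(P)}\qquad U_{x_1}\cdots U_{x_d}=f\ \text{ on }\R^d_+,\qquad U=0\ \text{ on }\partial\R^d_+.
\]
In~\cite{ceh2} they turned (P) into a fast ranking method. Better schemes were given by Calder~\cite{calder}, and rates of convergence by Cook and Calder~\cite{cook}. The size of the first front near a sloping boundary was found by Devroye~\cite{devroye} and Yukich~\cite{yukich}.

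Evolutionary algorithms are the first application named in~\cite{ceh2}, and the authors point out that their theory is limited to independent samples from a well-behaved density. The populations of an evolutionary algorithm are not of this kind. Each one is bred from the outcome of earlier sortings, and they collapse onto a set of measure zero. The existing theory of these algorithms uses quite different methods. It includes qualitative convergence theorems~\cite{rudolph,hanne} and, since~\cite{zld}, runtime, approximation and population estimates for NSGA-II, mostly on discrete benchmarks; see~\cite{zd,dq,struggles}. To our knowledge, no limit law for the population on a continuous problem has been established.

In this paper we prove such a law. We assume that $F$ is smooth, that $m\geq d$, and that the Pareto set is nondegenerate and lies in the interior of $K$. The Pareto front need not be convex or connected. We also assume that the initial population and the offspring have continuous densities, positive on the Pareto set and near the first parent respectively. The precise hypotheses are (H1)--(H3) below. The relevant exponents are
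\begin{equation}\label{eq:exponents}
r=m-d+1,\qquad D=m+d-1,\qquad \alpha=1-\frac rD,\qquad \kappa=\frac{1-\alpha}{\alpha}=\frac{r}{2(d-1)}.
\end{equation}

Our main result, Theorem~\ref{thm:main}, covers all generations $1\ll t\ll N^\kappa$, under the further restriction $m>3(d-1)$ if crossover is used. The population converges to an equilibrium $\mu_*$ with full support on the Pareto set. Its optimization error is of order $t^{-2/r}$, its ranks are of order $(Nt^{-1/\kappa})^{1/d}$, and the rescaled positions, errors and ranks have an explicit joint limit. None of this depends on the secondary criterion. For Gaussian mutation, $\mu_*$ has a closed-form limit as the step size tends to zero (Theorem~\ref{thm:small}). The window ends where sorting stops separating the population, which becomes a single front after order $N^\kappa$ generations (Theorem~\ref{thm:time}). Finally, if ties are broken at random, so that no diversity mechanism is present, then with high probability a given neighborhood of a Pareto point remains populated for $\exp(N^{\alpha/3})$ generations (Theorem~\ref{thm:drift}).

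These results have a common cause. Fronts lie closer together where points are denser, so a region that receives $g$ times as many offspring keeps only $g^\alpha$ times as many survivors, and $\alpha<1$. On these problems, non-dominated sorting is itself a diversity mechanism.

Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:conv} contains the hypotheses and the proof of the continuum limit, and Section~\ref{sec:long} treats the later generations. A geometric lemma is proved in the Appendix.

\section{The evolutionary algorithm}\label{sec:alg}

We begin with notation. For vectors, $\leqq$ and $<$ mean that the inequality holds in every coordinate, and $\mathbf 1=(1,\dots,1)$. For $x,x'\in K$ we write $x'\prec x$, and say that $x'$ dominates $x$, if $F(x')\leqq F(x)$ and $F(x')\neq F(x)$. The \emph{rank} of $x\in K$ relative to a finite set $A\subset K$ is
\[
u_A(x)=1+\max\{j\geq0\,:\,x_1\prec\dots\prec x_j\prec x\text{ for some }x_1,\dots,x_j\in A\}.
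\]
The $k$th front of $A$ is $\{x\in A:u_A(x)=k\}$, and $u_A$ is nondecreasing in $A$. A \emph{down-set} is a Borel subset of $K$ that contains every point dominating one of its members. The letters $c,C$ denote positive constants that do not depend on $N$, on the generation, or on the tie-breaking rules. \emph{With high probability} means with probability tending to one as $N\to\infty$.

The algorithm is specified by a probability density $q_1$ on $K$, and by probability densities $q(x,x';\cdot)$ on $K$ that describe the child of parents $x,x'$. There is \emph{no crossover} if $q$ does not depend on $x'$.

\begin{algorithm}\label{alg}
Let $\X_1$ consist of $N$ independent points with density $q_1$. For $t=1,2,\dots$:
\begin{enumerate}
\item Let $\pi_t$ be either the uniform distribution on $\X_t$, or the law of the winner of a binary tournament. In a tournament, two members of $\X_t$ are drawn independently and uniformly, and the one with smaller rank $u_{\X_t}$ wins.
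\item Create a set $\Y_{t+1}$ of $N$ offspring, conditionally independent given the past, with density
\begin{equation}\label{eq:qt}
q_{t+1}(y)=\iint q(x,x';y)\,\pi_t(dx)\,\pi_t(dx').
\end{equation}
\item Sort $\X_t\cup\Y_{t+1}$, and let $\X_{t+1}$ consist of the $N$ points of smallest rank.
\end{enumerate}
Ties in Steps 1 and 3 are broken by arbitrary rules, which may be random and may depend on the past.
\end{algorithm}

Breaking ties by crowding distance gives NSGA-II with independent tournaments and one child per mating. The reference-point rule of NSGA-III~\cite{nsga3} is also allowed.

In a tournament, $x$ wins with probability at least $2N^{-2}$ times the number of individuals of larger rank, and the first front supplies the winner whenever it supplies a contestant. Hence, for both choices of $\pi_t$,
\begin{align}
\pi_t(\{x\})&\geq 1/N &&\text{if at most $N/2$ members of $\X_t$ have rank $\leq u_{\X_t}(x)$,}\label{eq:mate1}\\
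\pi_t(\F)&\geq|\F|/N &&\text{if $\F$ is the first front of $\X_t$.}\label{eq:mate2}
\end{align}

Set $\X_0=\emptyset$ and $\Y_1=\X_1$. The analysis will use the \emph{archive} of all points created so far, its first $k$ fronts, and the cumulative offspring density:
\[
\A_t=\Y_1\cup\dots\cup\Y_t,\qquad \A_t(k)=\{x\in\A_t:u_{\A_t}(x)\leq k\},\qquad G_t=q_1+\dots+q_t.
\]
The algorithm itself does not store $\A_t$.

\section{Convergence of the population}\label{sec:conv}

Let $m\geq d\geq2$, let $K$ be compact, and let $F$ be smooth near $K$. We measure the error of $x\in K$ by the largest amount by which all objectives can be improved at once,
\[
\err(x)=\max_{x'\in K}\min_i\,\big(f_i(x)-f_i(x')\big).
\]
The compact set $\Par=\{\err=0\}$ is the (weak) Pareto set. We make three assumptions for the rest of the paper.

\begin{itemize}
\item[(H1)] $\Par$ lies in the interior of $K$, and the Jacobian $\nabla F(p)$ has rank $d-1$ for every $p\in\Par$. There is then a unique multiplier $\lambda=\lambda(p)$ with $\lambda_i\geq0$, $\sum\lambda_i=1$ and $\sum\lambda_i\nabla f_i(p)=0$. We require that the restriction $H(p)$ of $\frac12\sum\lambda_i\nabla^2f_i(p)$ to $\ker\nabla F(p)$ be positive definite.
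\item[(H2)] Call $p\in\Par$ \emph{regular} if every $\lambda_i(p)$ is positive and $p$ is the only $x\in K$ with $F(x)\leqq F(p)$. The set $\Par_0$ of regular points is dense in $\Par$, and $\Ha(\Par\setminus\Par_0)=0$.
\item[(H3)] The functions $q_1$ and $q$ are continuous, and $q_1(p)>0$ and $q(p,x';p)>0$ for all $p\in\Par$ and $x'\in K$.
\end{itemize}

Hypothesis (H1) is the second-order optimality condition familiar from the work of Smale~\cite{smale}. It makes $\Par$ a set of codimension $r$ along which $F$ folds. If $K$ is convex and the $f_i$ are strongly convex, then (H2) follows from (H1), because $\Par$ is the image of the simplex under the smooth map $\lambda\mapsto\arg\min\lambda\cdot F$. Hypothesis (H3) holds for Gaussian mutation conditioned to stay in $K$. It also holds for short-range mutations that cannot carry a child from one component of $\Par$ to another. We let $M$ be an upper bound for $q_1$ and $q$. The functions $G_t/t$ are bounded by $M$ and have a common modulus of continuity.

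The geometry of the problem enters the limit through the following quantities. By Lemma~\ref{lem:chart} below, $\Par_0$ is a smooth $(d-1)$-dimensional manifold. For $p\in\Par_0$, let $\Theta(p)$ be the Jacobian of the orthogonal projection of its tangent space onto $(\ker\nabla F(p))^\perp$. With $\omega_r$ the volume of the unit ball in $\R^r$, set
\begin{equation}\label{eq:geom}
J=|\lambda_1\nabla f_1\wedge\dots\wedge\lambda_{d-1}\nabla f_{d-1}|,\qquad a=\frac1{J\sqrt{\det H}},\qquad w=\omega_r\Theta Ja^\alpha,
\end{equation}
and let $d\nu=w\,d\Ha$ on $\Par_0$. For $g$ positive and continuous on $\Par$ we define
\begin{equation}\label{eq:mu}
Z(g)=\int g^\alpha\,d\nu,\qquad \mu[g]=\frac{g^\alpha\,\nu}{Z(g)},\qquad \T g(p)=\iint q(x,x';p)\,\mu[g](dx)\,\mu[g](dx').
\end{equation}
We also set
\[
k(t)=(Nt^{-1/\kappa})^{1/d},\qquad \beta=\frac{r\omega_r}2\Big(\frac{2c_d}D\Big)^d,\qquad R(v)=(\beta v^{D/r})^{1/d}.
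\]

We use the continuum limit~\cite[Theorem 1]{ceh1} in the following form. Let $\Omega\subset\R^d$ be open and bounded with Lipschitz boundary, and let $f\geq0$ be uniformly continuous on $\Omega$ and zero elsewhere. Then the length $\ell_n$ of a longest chain in a Poisson process of intensity $nf$ satisfies
\begin{equation}\label{eq:ceh}
n^{-1/d}\ell_n\longrightarrow c_d\sup_\gamma\int_0^1\big(f(\gamma)\,\gamma_1'\cdots\gamma_d'\big)^{1/d}\,dt\quad\text{in probability,}
\end{equation}
where $\gamma$ ranges over $C^1$ curves with nondecreasing coordinates. The theorem is stated in~\cite{ceh1} for samples of fixed size, and \eqref{eq:ceh} follows by conditioning on the number of points. We also use the Mecke formula for Poisson processes~\cite{lp}, and Chernoff's bound for adapted events $E_i$ with conditional probabilities $p_i$: for fixed $\eta\in(0,1]$, each of the events
\[
\Big\{\sum p_i\leq s,\ \sum1_{E_i}\geq(1+\eta)s\Big\},\qquad\Big\{\sum p_i\geq s,\ \sum1_{E_i}\leq(1-\eta)s\Big\}
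\]
has probability at most $e^{-cs}$.

Here is an outline of the proof. In a Poisson process of intensity $ng$, a point at distance $\rho$ from $\Par$ has rank of order $(ng\rho^D)^{1/d}$. The first $k$ fronts thus fill a tube of radius $\rho\approx(k^d/ng)^{1/D}$, which holds $ng\rho^r\propto g^\alpha$ points per unit area of $\Par$. This is made precise in Section~\ref{sec:ranks}. In Section~\ref{sec:analysis} we compare the population with the first fronts of the archive, and the archive with a Poisson process of intensity $NG_t$. The main difficulty there is to show that $G_t\geq ct$ near all of $\Par$, since (H3) allows a region to be starved of offspring. It follows that $q_{t+1}\approx\T G_t$, and in Section~\ref{sec:main} we conclude by showing that $\T$ is a contraction.

\subsection{Analysis of ranks near the Pareto set}\label{sec:ranks}

A \emph{chart} is a diffeomorphism $\Phi:Y\times B\to O\subset K$, where $Y\subset\R^{d-1}$ is an open cube and $B\subset\R^r$ is an open ball about the origin, which extends to a diffeomorphism near the closure and satisfies, after relabeling the objectives,
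\begin{equation}\label{eq:normal}
F(\Phi(y,z))=\big(y,\ h(y)+|z|^2\big)
\end{equation}
for some smooth $h$. We refer to the chart by its image $O$, and write $x=\Phi(y,z)$ and $x'=\Phi(y',z')$. Set $b_i=-h_{y_i}$, $b=b_1\cdots b_{d-1}$ and $\phi(y)=|\det\nabla\Phi(y,0)|$. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:chart}
\begin{enumerate}[(a)]
\item Every $p\in\Par$ lies in arbitrarily small charts. In any chart, $z=0$ on $\Par$.
\item A chart containing a regular point $p$ can be shrunk around $p$ so that $b_i\geq c$ on $Y$. Then for $x,x'\in O$ with $F(x')\leqq F(x)$ we have
\begin{equation}\label{eq:cone}
|y-y'|\leq C(|z|^2-|z'|^2).
\end{equation}
Moreover, $p$ has a neighborhood $O'\subset O$ such that $x\in O'$, $x'\in K$ and $F(x')\leqq F(x)$ imply $x'\in O$. All points of $O'$ with $z=0$ are regular. We call $(O,O')$ a regular chart.
\item At a regular point $\Phi(y,0)$ we have $\phi/b=\lambda_d^{D/2}a$ and $d\nu=\omega_r\phi^\alpha b^{1-\alpha}dy$, and $\err(\Phi(y,z))=(\lambda_d+o(1))|z|^2$ as $z\to0$. In particular $w$ is bounded, and $\nu$ is a finite measure with support $\Par$.
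\item If $S\subset K\setminus\Par$ is compact, there are finitely many regular points, with arbitrarily small neighborhoods $U_i$, such that each $x\in S$ is dominated by all points of some $U_i$.
\end{enumerate}
\end{lemma}

We first bound ranks from below and above. In the next two lemmas, $A$ is a Poisson process on $K$.

\begin{lemma}\label{lem:lower}
\begin{enumerate}[(a)]
\item Let $S$ be a compact subset of a chart $O$. For $x\in S$ we have $\vol\{x'\in O:x'\prec x\}\geq c|z|^D$. If $A$ has intensity at least $n$ on $O$ and $s=(n|z|^D)^{1/d}$, then $\Prob(u_A(x)\leq cs)\leq e^{-cs}$.
\item Let $S\subset K\setminus\Par$ be compact. If $A$ has intensity at least $n$ on a fixed neighborhood of $\Par$, then $\Prob(\min_Su_A\leq cn^{1/d})\leq C\exp(-cn^{1/d})$.
\item Let $U$ be an open set meeting $\Par$. For every integer $v\geq1$, $U$ contains $v$ disjoint down-sets, each of volume at least $cv^{-1/\alpha}$.
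\end{enumerate}
\end{lemma}

\begin{proof}
(a) We may assume $z\neq0$. Fix a small $\delta>0$ and consider the cube $F(x)-(0,\delta|z|^2)^d$. At a point $(y',v')$ of this cube, $v'-h(y')=(1+O(\delta))|z|^2$. By \eqref{eq:normal}, the image under $F$ of Lebesgue measure on $O$ therefore has density at least $c|z|^{r-2}$ on the cube. Since $r-2+2d=D$, the volume bound follows.

Place $j=\lfloor c's\rfloor$ equal subcubes along the diagonal. If $c'$ is small, each contains a point of $F(A)$ with probability at least $1-e^{-1}$, independently of the others, and the occupied subcubes yield a chain below $x$. If $cs\geq1$ and $c$ is small enough, the estimate follows from Chernoff's bound. If $cs<1$ it is trivial, as $u_A\geq1$.

(b) Take the sets $U_i$ of Lemma~\ref{lem:chart}(d) to be charts in the given neighborhood, and pick $x_i\in U_i$ with $z\neq0$. Then $\min_Su_A\geq\min_iu_A(x_i)$, and (a) applies.

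(c) By (H2), $U$ contains a regular chart $(O,O')$. Fix $z$ with $|z|^2=c'v^{-1/(d-1)}$. For small $c'$ we can find $v$ points $\Phi(y,z)$ in a fixed compact subset of $O'$ whose $y$-coordinates are more than $2C|z|^2$ apart, with $C$ as in \eqref{eq:cone}. The down-sets $\{x':x'\prec\Phi(y,z)\}$ are then disjoint and lie in $O$. By (a), each has volume at least $c|z|^D\geq cv^{-1/\alpha}$.
\end{proof}

The upper bound is the classical first-moment estimate for chains~\cite{hammersley}, adapted to a fold.

\begin{lemma}\label{lem:upper}
Let $(O,O')$ be a regular chart on which $A$ has intensity at most $n$. Then $\Prob(u_{A\cap O}(x)>j)\leq e^{-j}$ for all $x\in O$ and all integers $j\geq C(n|z|^D)^{1/d}$.
\end{lemma}

\begin{proof}
Let $v_j(x)$ be the volume of the set of chains $x_1\prec\dots\prec x_j\prec x$ in $O^j$, so that $v_0=1$ and $v_j(x)=\int_{x'\prec x}v_{j-1}(x')\,dx'$. Set $\sigma=((j-1)D+r)/2\geq j/2$. By \eqref{eq:cone} and the substitution $s=|z'|^2$,
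\[
\int_{x'\prec x}|z'|^{(j-1)D}dx'\leq C\int_0^{|z|^2}(|z|^2-s)^{d-1}s^{\sigma-1}ds=\frac{C(d-1)!\,|z|^{jD}}{\sigma(\sigma+1)\cdots(\sigma+d-1)}\leq\frac{C|z|^{jD}}{j^d}.
\]
By induction, $v_j(x)\leq(C|z|^D)^j/(j!)^d$. The probability in question is at most $n^jv_j(x)\leq(Cn|z|^D/j^d)^j$.
\end{proof}

From now on $\Pi$ is a unit-rate Poisson process on $K\times(0,\infty)$, and for $g\geq0$ we write
\[
\Pi[g]=\{x:(x,v)\in\Pi\text{ for some }v\leq g(x)\}.
\]
This set increases with $g$. For deterministic $g$, it is a Poisson process of intensity $g$. The next lemma finds the exact constant by solving (P) in the thin layer along the Pareto front.

\begin{lemma}\label{lem:point}
Let $p=\Phi(y,0)$ be regular, let $\zeta\in\R^r\setminus\{0\}$, and let $g\geq0$ be continuous with $g(p)>0$. If $\rho\to0$ and $k=(n\rho^D)^{1/d}\to\infty$, then
\[
k^{-1}u_{\Pi[ng]}(\Phi(y,\rho\zeta))\longrightarrow\big(\beta g(p)\,\phi(y)\,|\zeta|^D/b(y)\big)^{1/d}\quad\text{in probability.}
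\]
\end{lemma}

\begin{proof}
Shrink the chart to a regular one. The points $x'$ that dominate $x=\Phi(y,\rho\zeta)$ satisfy $|y'-y|\leq C\rho^2$ and $|z'|\leq\rho|\zeta|$. Rescale the objectives by
\[
\xi_i=\rho^{-2}b_i(y)(y_i'-y_i)\quad(i<d),\qquad\xi_d=\rho^{-2}(f_d(x')-h(y)).
\]
This preserves the order and sends $x$ to $\xi^0=(0,\dots,0,|\zeta|^2)$. By Taylor's formula, $s(\xi):=\sum\xi_i=\rho^{-2}|z'|^2+O(\rho^2)$. Fix a small $\eta>0$. On the simplex $\Omega=\{\xi<\xi^0,\ s(\xi)>\eta\}$, the image of $\Pi[ng]$ is a Poisson process of intensity $(1+o(1))k^df(\xi)$, uniformly in $\xi$, where
\[
f(\xi)=f_0\,s(\xi)^{r/2-1},\qquad f_0=\frac{r\omega_r\,g(p)\phi(y)}{2b(y)}.
\]
By the arithmetic--geometric mean inequality, $(\gamma_1'\cdots\gamma_d')^{1/d}\leq d^{-1}(s\circ\gamma)'$, with equality for segments in the direction $\mathbf 1$. So \eqref{eq:ceh} shows that the longest chain in $\Omega$, divided by $k$, converges to
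\[
\frac{c_d}d\int_\eta^{|\zeta|^2}(f_0s^{r/2-1})^{1/d}\,ds.
\]
As $\eta\to0$ this tends to $(2c_d/D)(f_0|\zeta|^D)^{1/d}$, which is the claimed limit.

Almost surely, the remaining points that dominate $x$ have $|z'|^2\leq2\eta\rho^2$, and their expected number is at most $Ck^d$. Let $j=\lceil C\eta^{D/(2d)}k\rceil$. By Lemma~\ref{lem:upper} and the Mecke formula, they contain a chain of more than $j$ points with probability at most $Ck^de^{-j}\to0$. Letting $\eta\to0$ completes the proof.
\end{proof}

We now sum over points. Let $t=t_N\to\infty$ with $t=o(N^\kappa)$, and set
\begin{equation}\label{eq:scales}
n=Nt,\quad\rho=t^{-1/r},\quad k=k(t),\qquad\text{so that}\qquad n\rho^r=N,\quad n\rho^D=k^d\to\infty.
\end{equation}
A \emph{test function} is a bounded Lipschitz function $\psi$ on $K\times[0,\infty)^2$ that vanishes when its last argument is large. For finite sets $A,A'$ and continuous $g,g'\geq0$ with $g'>0$ on $\Par$, define
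\begin{align*}
S_\psi(A,A')&=\frac1N\sum_{x\in A}\psi\big(x,\ t^{2/r}\err(x),\ u_{A'}(x)/k\big),\\
I_\psi(g,g')&=\int_\Par\int_0^\infty\psi\big(p,\ v^{2/r}(g'a)^{-2/D},\ R(v)\big)\,g\,(g')^{\alpha-1}\,dv\,d\nu(p),
\end{align*}
where $g,g',a$ are evaluated at $p$. The following law of large numbers is an analogue, for a fold and a diverging number of fronts, of the first-front law in~\cite[Theorem 2.5]{yukich}. Its uniformity will allow us to apply it with a random intensity. Set $\eps_N=N^{-1/4}$.

\begin{proposition}\label{prop:lln}
Let $\G\subset C(K)$ be a compact family of nonnegative functions with a common positive lower bound on a neighborhood of $\Par$. For every test function $\psi$,
\[
\sup|S_\psi(A,A)-I_\psi(g,g)|\longrightarrow0\quad\text{in probability,}
\]
where the supremum is over all $g\in\G$ and all $A$ with $\Pi[(1-\eps_N)ng]\subset A\subset\Pi[(1+\eps_N)ng]$.
\end{proposition}

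\begin{proof}
We first show, for fixed $g,g'$ as above, that
\begin{equation}\label{eq:fixed}
S_\psi(\Pi[ng],\Pi[ng'])\longrightarrow I_\psi(g,g')\quad\text{in probability.}
\end{equation}
Use a partition of unity in $x$. If $\psi$ is supported away from $\Par$, the sum vanishes with high probability by Lemma~\ref{lem:lower}(b), because $k=o(n^{1/d})$. So we may assume that $\psi$ is supported in a compact subset of a chart on which $g'\geq c$.

Let $\psi_N(y,\zeta)$ be the random summand evaluated at $x=\Phi(y,\rho\zeta)$, and zero if $\rho\zeta\notin B$. If $p=\Phi(y,0)$ is regular, let
\[
\psi_\infty(y,\zeta)=\psi\big(p,\ \lambda_d|\zeta|^2,\ (\beta g'(p)\phi|\zeta|^D/b)^{1/d}\big),
\]
and otherwise let $\psi_\infty(y,\zeta)=0$. This function has bounded support. For almost every $(y,\zeta)$ we have $\psi_N\to\psi_\infty$ in probability. Indeed, this follows from Lemmas~\ref{lem:chart}(c) and~\ref{lem:point} if $p$ is regular and from Lemma~\ref{lem:lower}(b) if $p\notin\Par$, while the remaining $y$ form a null set by (H2). Lemma~\ref{lem:lower}(a) gives $\E|\psi_N|\leq C\exp(-c|\zeta|^{D/d})$. By the Mecke formula, \eqref{eq:scales} and dominated convergence,
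\[
\E\Big|S_\psi(\Pi[ng],\Pi[ng'])-\frac1N\sum_{x\in\Pi[ng]\cap O}\psi_\infty(y,z/\rho)\Big|\leq C\iint\E|\psi_N-\psi_\infty|\,d\zeta\,dy\longrightarrow0.
\]
The normalized sum of $\psi_\infty$ has variance $O(1/N)$, and its mean tends to $\iint\psi_\infty g\phi\,d\zeta\,dy$. The substitution $v=(g'\phi/b)^{r/D}|\zeta|^r$ and Lemma~\ref{lem:chart}(c) turn this integral into $I_\psi(g,g')$. This proves \eqref{eq:fixed}.

Every test function is a difference of two that are nonnegative and nonincreasing in the last argument, so we may assume that $\psi$ has these properties. Take a finite $\eta$-net of $\G$. If $g$ is within $\eta$ of the net point $\tilde g$, and $g_\pm=(\tilde g\pm2\eta)_+$, then for large $N$
\[
S_\psi(\Pi[ng_-],\Pi[ng_+])\leq S_\psi(A,A)\leq S_\psi(\Pi[ng_+],\Pi[ng_-]).
\]
Apply \eqref{eq:fixed} to these finitely many bounds. As $\eta\to0$, $I_\psi(g_\pm,g_\mp)-I_\psi(g,g)\to0$ uniformly on $\G$, by dominated convergence and compactness.
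\end{proof}

\subsection{Analysis of the algorithm}\label{sec:analysis}

A discarded point can no longer dominate later offspring, so ranks in the population and in the archive may differ. The following deterministic lemma says when they agree. It is the reason that the tie-breaking rules play no role.

\begin{lemma}\label{lem:archive}
Suppose that $|\A_s(k)|\leq N$ for all $s<t$. Then $\A_t(k)$ is the set of points of rank at most $k$ in $\X_{t-1}\cup\Y_t$. If also $|\A_t(k)|\leq N$, then $\A_t(k)$ is the set of points of rank at most $k$ in $\X_t$, and $u_{\X_t}=u_{\A_t}$ on $\A_t(k)$.
\end{lemma}

\begin{proof}
We may take $k$ to be an integer. The points of a longest chain in $\A_t$ below a given point have ranks $1,2,\dots$, so the lowest $k$ of them lie in $\A_t(k)$. Hence
\[
\A_t(k)\subset A\subset\A_t\quad\Longrightarrow\quad\min(u_A,k+1)=\min(u_{\A_t},k+1).
\]
Archive ranks do not decrease with time, so $\A_t(k)\subset\A_{t-1}(k)\cup\Y_t$. By induction, this set is contained in $\X_{t-1}\cup\Y_t$, and the first claim follows. If $|\A_t(k)|\leq N$, then all of $\A_t(k)$ survives Step 3, and we may take $A=\X_t$.
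\end{proof}

To handle the dependence between generations we use the soft local time coupling of Popov and Teixeira~\cite{pt}.

\begin{lemma}\label{lem:couple}
The algorithm can be coupled with $\Pi$ so that, with high probability,
\begin{equation}\label{eq:sandwich}
\Pi[(1-\eps_N)NG_t]\subset\A_t\subset\Pi[(1+\eps_N)NG_t]\quad\text{for all }t\leq N^{\kappa+1}.
\end{equation}
\end{lemma}

\begin{proof}
Create the individuals one at a time, starting from $G=0$. Suppose those created so far form $\Pi[G]$, and the next is to have density $q_s$. Let $\xi$ be the least number for which the graph of $G+\xi q_s$ reaches a new point of $\Pi$. Take the $K$-coordinate of this point as the new individual, and replace $G$ by $G+\xi q_s$. Given the past, $\xi$ is standard exponential, the new individual is independent of $\xi$ and has density $q_s$, and the points above the new graph again form a unit-rate Poisson process~\cite[Section 4]{pt}. Thus $\A_t=\Pi[\sum_{s\leq t}\Gamma_sq_s]$, where each $\Gamma_s$ is a sum of $N$ independent standard exponentials. It remains to note that $\Prob(|\Gamma_s-N|>\eps_NN)\leq2e^{-c\sqrt N}$.
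\end{proof}

We now fix charts $O_1,\dots,O_{m_0}$ and open sets $B_j$ with $\overline{B_j}\subset O_j$, such that the $B_j$ cover $\Par$ and each of them meets $\Par$. By (H3) we can take the charts so small that, for some $c_0>0$,
\begin{equation}\label{eq:c0}
q_1(y)\geq c_0\quad\text{and}\quad q(x,x';y)\geq c_0\qquad\text{for }x,y\in O_j,\ x'\in K.
\end{equation}
It follows from \eqref{eq:qt} that
\begin{equation}\label{eq:Sigma}
G_t\geq c_0\Sigma_j(t)\ \text{ on }O_j,\qquad\text{where }\Sigma_j(t)=1+\sum_{s<t}\pi_s(B_j).
\end{equation}
The next proposition shows that no part of $\Par$ is starved of offspring. A \emph{dyadic} number means one of $1,2,4,\dots$.

\begin{proposition}\label{prop:apriori}
There are $\theta,c>0$ such that, if $1\leq t_N=o(N^\kappa)$, then with high probability
\begin{enumerate}[(a)]
\item $|\A_t(\theta k(T))|\leq N/2$ for all dyadic $T\leq2t_N$ and all $t\leq T$;
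\item $G_t\geq ct$ on $\bigcup O_j$ for all $t\leq t_N$.
\end{enumerate}
\end{proposition}

\begin{proof}
We work on the event \eqref{eq:sandwich}. Since $k(2t_N)\to\infty$, and halving $L$ multiplies $k(L)$ by a fixed factor greater than one, we have for each $c>0$
\begin{equation}\label{eq:dyadic}
\sum_{L\leq T\leq2t_N}e^{-ck(L)}\longrightarrow0\qquad(L,T\text{ dyadic}).
\end{equation}

(a) For dyadic $L$ let $B_{j,L}=\{x\in B_j:|z|\leq\eta L^{-1/r}\}$. We claim that, for $\eta$ small and then $\theta$ small, the following hold with high probability for all $j$ and all dyadic $L\leq T\leq2t_N$.
\begin{enumerate}[(i)]
\item Every point outside $\bigcup B_j$ has rank greater than $\theta N^{1/d}$ relative to $\A_1$.
\item In any $2L$ consecutive generations starting by time $2t_N$, fewer than $N/(8m_0)$ points are born in $B_{j,L}$.
\item Fewer than $N/(8m_0)$ points of $\Pi[2MNT]$ in $B_j\setminus B_{j,L}$ have rank at most $\theta k(T)$ relative to $\Pi[c_0NL/(8m_0)]\cap O_j$.
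\end{enumerate}
Statement (i) follows from Lemma~\ref{lem:lower}(b). Statement (ii) follows from Chernoff's bound, since the conditional probabilities of landing in $B_{j,L}$ add up to at most $2LNM\vol(B_{j,L})\leq C\eta^rN$. For (iii), write $z=L^{-1/r}\zeta$, so that $(NL|z|^D)^{1/d}=k(L)|\zeta|^{D/d}$. As $k(L)\geq k(T)$, Lemma~\ref{lem:lower}(a) applies for $|\zeta|>\eta$ if $\theta$ is small. By the Mecke formula, the expected number of points in (iii) is at most
\[
CN\frac TL\int_{|\zeta|>\eta}\exp\big(-ck(L)|\zeta|^{D/d}\big)\,d\zeta\leq CNe^{-c'k(L)},
\]
where we used $T/L=(k(L)/k(T))^{d\kappa}\leq k(L)^{d\kappa}$. Markov's inequality and \eqref{eq:dyadic} give (iii).

Assume (i)--(iii), fix $T$, and put $k=\theta k(T)$. Suppose that $t\leq T$ is the first time at which $|\A_t(k)|>N/2$. By (i), some $B_j$ contains more than $N/(2m_0)$ points of $\A_t(k)$. Let $s$ be a median of their birth times. At least $N/(4m_0)$ of them were born by time $s$, and these belong to $\A_{s'}(k)$ for $s\leq s'<t$. Lemma~\ref{lem:archive} and \eqref{eq:mate1} give $\pi_{s'}(B_j)\geq1/(4m_0)$ for these $s'$. If $L$ is the dyadic number with $L\leq t-s+1<2L$, it follows that $\Sigma_j(t)\geq L/(4m_0)$, and hence
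\[
\A_t\supset\Pi[c_0NL/(8m_0)]\cap O_j.
\]
We also have $\A_t\subset\Pi[2MNT]$. By (ii) and (iii), fewer than $N/(4m_0)$ points of $\A_t(k)\cap B_j$ were born in generations $s,\dots,t$. This contradicts the choice of $s$.

(b) Fix $j$. Take a regular chart $(O,O')$ inside $B_j$, and a closed cube $Y'$ with $\Phi(Y'\times\{0\})\subset O'$. We will choose constants $\delta$, $t_0$ and $\eps\leq\delta$, in this order, and prove that $\Sigma_j(t)\geq\eps t$ by induction over dyadic $t$.

Split $Y'$ into finitely many cubes $Y_i$, so small that each $\Phi(\overline{Y_i}\times\{0\})$ has a neighborhood $W_i\subset O$ on which all the functions $G_s/s$ oscillate by at most $\delta/2$. Suppose that $t\in[t_0,t_N]$ is dyadic and $\Sigma_j(t)\geq\eps t$. For $t\leq s<2t$, the function $G_s/t$ lies between $c_0\eps$ and $2M$ on $W_i$, and oscillates there by at most $\delta$. Hence $g_-\leq G_s/t\leq g_+$ on $W_i$ for a pair of constants $(g_-,g_+)$ from the finite list
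\[
(c_0\eps,\,2\delta),\qquad(2^l\delta,\,3\cdot2^l\delta)\quad\text{with }l\geq0,\ 2^l\delta\leq2M.
\]
Every pair on the list satisfies $g_-g_+^{\alpha-1}\geq c\,\eps\delta^{\alpha-1}$, with $c$ independent of $\eps$ and $\delta$.

For each pair, consider the tube $\{\Phi(y,z):y\in Y_i,\ |z|\leq\eta'g_+^{-1/D}t^{-1/r}\}$. In the tube, $2g_+Nt|z|^D\leq2(\eta')^Dk(t)^d$. We can therefore fix $\eta'$, independently of $\eps$ and $\delta$, so that Lemma~\ref{lem:upper} applies there with intensity $2g_+Nt$ and threshold $\lfloor\theta k(2t)\rfloor$. If $t_0$ is large, depending on $\delta$ but not on $\eps$, then by Lemma~\ref{lem:chart}(b) the tube and all points dominating a point of it lie in $W_i$.

The number of points of $\Pi[g_-Nt/2]$ in the tube is Poisson with mean at least $c\vol(Y_i)Ng_-g_+^{\alpha-1}$. Call such a point good if its rank relative to $\Pi[2g_+Nt]\cap O$ is at most $\theta k(2t)$. By Lemma~\ref{lem:upper}, the Mecke formula and Markov's inequality, the number of good points is at least a quarter of the mean, except with probability $e^{-c'N}+Ce^{-\theta k(2t)}$. Here $c'$ may depend on $\eps$ and $\delta$. By \eqref{eq:dyadic}, with high probability this holds for all $i$, all pairs on the list, and all dyadic $t\in[t_0,t_N]$ at once.

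For the pair that brackets $G_s/t$ on $W_i$, \eqref{eq:sandwich} shows that the good points belong to $\A_s(\theta k(2t))$. Sum over $i$, and apply (a) with $T=2t$, Lemma~\ref{lem:archive} and \eqref{eq:mate1}. We obtain
\[
\pi_s(B_j)\geq c_*\eps\delta^{\alpha-1}\qquad(t\leq s<2t),
\]
with $c_*$ independent of $\eps$ and $\delta$. Since $\alpha<1$, we can choose $\delta$ with $c_*\delta^{\alpha-1}\geq1$, and then $\Sigma_j(2t)\geq2\eps t$. Finally, take $t_0$ dyadic and $\eps=\min(\delta,1/t_0)$, so that $\Sigma_j(t)\geq1\geq\eps t$ for $t\leq t_0$. This completes the induction, and (b) follows from \eqref{eq:Sigma} and the monotonicity of $\Sigma_j$.
\end{proof}

\subsection{The continuum limit}\label{sec:main}

We can now state and prove the main result.

\begin{theorem}\label{thm:main}
Assume (H1)--(H3), and suppose that either there is no crossover or $m>3(d-1)$. Then $\T$ has exactly one fixed point $g_*$ among the positive continuous functions on $\Par$, and $\mu_*=\mu[g_*]$ has support $\Par$. Let $t=t_N\to\infty$ with $t=o(N^\kappa)$. For any tie-breaking rules, the empirical distribution over $x\in\X_t$ of
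\[
\Big(x,\ \ t^{2/r}\err(x),\ \ (Nt^{-1/\kappa})^{-1/d}\,u_{\X_t}(x)\Big)
\]
converges weakly, in probability, to the law of
\[
\Big(X,\ \ V^{2/r}\big(g_*(X)a(X)\big)^{-2/D},\ \ (\beta V^{D/r})^{1/d}\Big),
\]
where $X$ has law $\mu_*$, and $V$ is independent of $X$ and uniform on $[0,1/Z(g_*)]$.
\end{theorem}

\begin{proof}
\emph{Step 1: the fixed point.} We use Hilbert's projective metric (see~\cite{bushell})
\[
[g:g']=\max_\Par\log(g/g')-\min_\Par\log(g/g'),
\]
which is complete on the positive continuous functions modulo scalars. By (H3) and the full support of $\nu$, $\T g$ is positive and continuous. The logarithm of $d\mu[g]/d\mu[g']$ has oscillation $\alpha[g:g']$, and so
\begin{equation}\label{eq:contract}
[\T g:\T g']\leq\alpha'[g:g'],
\end{equation}
where $\alpha'=\alpha$ without crossover and $\alpha'=2\alpha$ otherwise. The condition $m>3(d-1)$ is equivalent to $2\alpha<1$, so $\alpha'<1$ in both cases. Thus $\T$ fixes exactly one ray. Since $\T$ is constant on rays, it has exactly one fixed point.

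\emph{Step 2: the population in terms of $G_s$.} Let $n$ and $k$ be as in \eqref{eq:scales}, and put $g_s=G_s/t$. Let $\Lambda_s$ be the empirical distribution of $(x,t^{2/r}\err(x),u_{\X_s}(x)/k)$ over $x\in\X_s$. Let $\Lambda[g]$ be the law in the theorem with $g$ in place of $g_*$. We claim that for each $\tau\in(0,1]$ and each bounded Lipschitz $\psi$,
\begin{equation}\label{eq:slaved}
\max_{\tau t\leq s\leq t}\Big|\int\psi\,d\Lambda_s-\int\psi\,d\Lambda[g_s]\Big|\longrightarrow0\quad\text{in probability.}
\end{equation}

For any fixed $\tau'>0$, Proposition~\ref{prop:apriori}(b) shows that with high probability the functions $g_s$, $\tau't\leq s\leq t$, lie in a deterministic family $\G$ of the kind in Proposition~\ref{prop:lln}. By \eqref{eq:sandwich}, that proposition applies to $A=\A_s$ and $g=g_s$ for all these $s$ at once. Under the measure defined by $I_\psi(g,g)$, the set where the last coordinate is at most $R(v)$ has mass $vZ(g)$, which is Lipschitz in $v$. We may therefore insert sharp cutoffs in the rank, by bracketing them between finitely many Lipschitz cutoffs. In particular,
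\begin{equation}\label{eq:count}
N^{-1}|\A_s(R(v)k)|=vZ(g_s)+o(1)
\end{equation}
in probability, uniformly for $\tau't\leq s\leq t$ and bounded $v$.

Fix $\eta\in(0,1)$. For $\tau t\leq s\leq t$ set $v_s=(1-\eta)/Z(g_s)$, which is bounded by a constant $\bar v$ depending on $\tau$. Choose $\tau'<\tau$ so small that $\theta k(2\tau't)\geq R(\bar v)k$. Then with high probability $|\A_{s'}(R(v_s)k)|\leq N$ for all such $s$ and all $s'\leq s$. For $s'\leq\tau't$ this is Proposition~\ref{prop:apriori}(a). For larger $s'$ it follows from \eqref{eq:count}, because $Z(g_{s'})\leq Z(g_s)$. By Lemma~\ref{lem:archive}, $\X_s$ consists of $\A_s(R(v_s)k)$, carrying its archive ranks, and of $(\eta+o(1))N$ other points. Applying Proposition~\ref{prop:lln} with a cutoff at $R(v_s)$, and letting $\eta\to0$, gives \eqref{eq:slaved}.

\emph{Step 3: the offspring density.} In a tournament, the integral of a continuous function $\chi$ against $\pi_s$ equals
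\[
\frac2{N^2}\sum_{x,x'\in\X_s}\chi(x)\,1\{u_{\X_s}(x)<u_{\X_s}(x')\},
\]
up to an error of at most $\|\chi\|_\infty$ times the probability of a tie. Under $\Lambda[g]$, position and rank are independent and the rank has no atoms. Moreover, the laws $\Lambda[g]$, $g\in\G$, form a weakly compact set. Hence \eqref{eq:slaved} gives $\int\chi\,d\pi_s=\int\chi\,d\mu[g_s]+o(1)$. For uniform mating this is immediate. Since $q$ is uniformly continuous, we conclude that for every $\tau>0$
\begin{equation}\label{eq:closed}
\max_{\tau t\leq s\leq t}\|q_{s+1}-\T G_s\|_{L^\infty(\Par)}\longrightarrow0\quad\text{in probability.}
\end{equation}

\emph{Step 4: convergence.} Call $\delta>0$ admissible if, for every $\tau>0$, with high probability $[G_s:g_*]\leq\delta$ for all $s\in[\tau t,t]$. With high probability $cs\leq G_s\leq Ms$ on $\Par$ for all $s\leq t$. So some $\delta$ is admissible, and the functions $\T G_s$ have a common positive lower bound.

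Let $\delta$ be admissible and let $\tau'$ be much smaller than $\tau$. By \eqref{eq:contract} and \eqref{eq:closed}, we have $[q_{s'}:g_*]\leq\alpha'\delta+o(1)$ for $\tau't+1\leq s'\leq t$. Balls of the projective metric are convex cones, so sums of these $q_{s'}$ satisfy the same bound. For $s\geq\tau t$, the earlier terms make up a fraction $O(\tau'/\tau)$ of $G_s$ at each point of $\Par$. Thus $[G_s:g_*]\leq\alpha'\delta+O(\tau'/\tau)+o(1)$, and every number greater than $\alpha'\delta$ is admissible.

By iteration, every $\delta>0$ is admissible. Then \eqref{eq:closed} shows that $q_{s+1}\to\T g_*=g_*$ on $\Par$, uniformly for $\tau t\leq s\leq t$. Since $\tau$ is arbitrary, $g_t=G_t/t\to g_*$ uniformly on $\Par$, in probability. The theorem now follows from \eqref{eq:slaved} with $s=t$.
\end{proof}

The constant $c_d$, which is unknown for $d\geq3$, affects only the ranks. The limits of the positions and errors do not involve it, and $g_*$ can be computed by iterating $\T$. For small mutations the equilibrium has a closed form.

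\begin{theorem}\label{thm:small}
Assume (H1) and (H2). Suppose there is no crossover, and that the child of $x$ is Gaussian with mean $x$ and covariance $\sigma^2I$, conditioned to lie in $K$. As $\sigma\to0$, the equilibrium $\mu_*$ converges in total variation to the probability measure on $\Par$ whose density with respect to $\Ha$ is proportional to
\[
\Theta^{D/r}\,J\,(\det H)^{-(d-1)/r}.
\]
\end{theorem}

\begin{proof}
Write the kernel as $q(x;y)$, and set $Q_\sigma\chi(p)=(2\pi\sigma^2)^{r/2}\int_\Par q(x;p)\chi(x)\,d\Ha(x)$. Since $\alpha\neq1$, a constant multiple $g_\sigma$ of $g_*$ solves
\begin{equation}\label{eq:sigma}
g_\sigma=Q_\sigma(wg_\sigma^\alpha).
\end{equation}
The set $\Par$ is compact, interior to $K$, and covered by finitely many charts. So for small $\sigma$ we have $Q_\sigma1\leq C$ on $\Par$, and $Q_\sigma1_S\geq c(S)$ on $S$ for each closed coordinate cube $S\subset\Par_0$. Evaluating \eqref{eq:sigma} at a maximum over $\Par$ and at a minimum over $S$ gives
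\[
\max_\Par g_\sigma\leq C\big(\max_\Par g_\sigma\big)^\alpha,\qquad\min_Sg_\sigma\geq c(S)\big(\min_Sg_\sigma\big)^\alpha>0.
\]
Hence $g_\sigma$ is bounded above, and locally bounded away from zero on $\Par_0$, uniformly in $\sigma$.

As is usual for viscosity solutions~\cite{bs}, let $\overline g(p)$ and $\underline g(p)$ be the upper and lower limits of $g_\sigma(p')$ as $\sigma\to0$ and $p'\to p\in\Par_0$. In this limit the kernel of $Q_\sigma$ at $p'$ converges weakly to the unit mass at $p$. So \eqref{eq:sigma} gives $\overline g\leq w\overline g^{\,\alpha}$ and $\underline g\geq w\underline g^{\,\alpha}$. Since $0<\underline g\leq\overline g<\infty$, both limits equal $w^{1/(1-\alpha)}=w^{D/r}$. The density of $\mu_*$ is proportional to $wg_\sigma^\alpha$, which converges boundedly to $w^{D/r}$. It remains to substitute \eqref{eq:geom}.
\end{proof}

For example, let $f_i(x)=|x-p_i|^2$, where $p_1,\dots,p_d$ are affinely independent and their convex hull is interior to $K$. Then $\Par$ is this simplex, and the $\lambda_i$ are its barycentric coordinates. We have $\Theta=1$, $H=I$ and $J\propto\lambda_1\cdots\lambda_d$. The limit in Theorem~\ref{thm:small} is therefore the Dirichlet distribution with all parameters equal to $2$, in every dimension $m$. For two objectives its density is $6s(1-s)$ along the segment from $p_1$ to $p_2$. Thus the equilibrium stays spread out even when mutation hardly moves points.

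\section{Long-time behavior}\label{sec:long}

We now turn to generations of order $N^\kappa$ and beyond. The results of this section hold for all $m\geq d$, with or without crossover.

\subsection{Collapse to a single front}

Let $T^*$ be the first generation in which no member of the population dominates another. At that time sorting assigns the same rank to everyone.

\begin{theorem}\label{thm:time}
Assume (H1)--(H3). For any tie-breaking rules, with high probability $T^*\leq CN^\kappa$. If $t_N=o(N^\kappa)$, then with high probability $T^*>t_N$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:apriori}(a) and Lemma~\ref{lem:archive}, with high probability the first front of $\X_t$ has at most $N/2$ members for all $t\leq t_N$. This proves the second claim.

For $t<T^*$, Lemma~\ref{lem:archive} shows by induction that $\A_t(1)$ has fewer than $N$ members and is the first front of $\X_t$. With high probability it lies in $\bigcup B_j$ for all $t$, by Lemma~\ref{lem:lower}(b). For each $j$ and each dyadic $n\geq c_0N/4$, apply Lemma~\ref{lem:lower}(c) to $B_j$ with $v=\lceil n^\alpha\rceil$. By Chernoff's bound, with high probability $\Pi[n]$ meets at least $cn^\alpha$ of these down-sets, for all such $j$ and $n$. A down-set that meets $\A_t$ also meets $\A_t(1)$.

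Let $\Sigma(t)=\sum_j\Sigma_j(t)$. Using \eqref{eq:sandwich} and \eqref{eq:Sigma} for the largest $\Sigma_j(t)$, we find that
\[
N>|\A_t(1)|\geq c(N\Sigma(t))^\alpha\qquad\text{for }t<\min(T^*,N^{\kappa+1}).
\]
For these $t$ we thus have $\Sigma(t)\leq CN^\kappa$, while \eqref{eq:mate2} gives $\Sigma(t+1)-\Sigma(t)\geq cN^{\alpha-1}\Sigma(t)^\alpha$. Since $\Sigma(t+1)\leq2\Sigma(t)$, the quantity $\Sigma^{1-\alpha}$ grows by at least $cN^{\alpha-1}$ in each generation. Hence $t\leq CN^{(1+\kappa)(1-\alpha)}=CN^\kappa$.
\end{proof}

\subsection{Absence of genetic drift}

Once the first front has more than $N$ members, undominated points are discarded and genetic drift can act. In this subsection we suppose that \emph{all ties are broken uniformly at random}. By \eqref{eq:mate2} and symmetry, each member of the first front of $\X_t$ then has $\pi_t$-probability at least $1/N$.

We run each generation in small steps. First the $N$ offspring are added to the current set one at a time. Let $\F$ denote the first front of the current set. If $|\F|\leq N$ after the last birth, then Step 3 removes only dominated points and leaves $\F$ unchanged. Otherwise we remove all dominated points, and then remove uniformly chosen members of $\F$ one at a time until $N$ remain. We call each of the latter removals a \emph{loss}. A down-set is \emph{occupied} if it meets the current set, or equivalently if it meets $\F$. We will repeatedly use the following observation.
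\begin{itemize}
\item[(L)] Only a loss can empty an occupied down-set, and a given loss empties a given down-set with conditional probability at most $1/N$.
\end{itemize}

Let $U$ be an open set meeting $\Par$. Choose an open set $\Nb$ with $\Par\subset\Nb\subset\bigcup B_j$ and $\vol(\Nb)\leq1/(8m_0M)$. Let $U_1,\dots,U_l$ be the sets given by Lemma~\ref{lem:chart}(d) for $S=K\setminus\Nb$, and let $U_0\subset U$ be a neighborhood of a regular point. We take each $U_i$ open and contained in some $B_j$. We say that the current set has \emph{level} $v$ if each of $U_0,\dots,U_l$ contains at least $v$ disjoint occupied down-sets. The next lemma shows that a low level recovers.

\begin{lemma}\label{lem:double}
There are $c_1,C_1>0$ such that the following holds for large $N$. Let $v\geq1$ be an integer and $\Delta=\lceil C_1v^\kappa\rceil$. If $\X_t$ has level $v$, then with conditional probability at least $1-Ce^{-cv}-Ce^{-cN/v}$, the populations $\X_t,\dots,\X_{t+\Delta}$ all have level $c_1v$, and $\X_{t+\Delta}$ has level $2v$.
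\end{lemma}

\begin{proof}
Necessarily $v\leq N$. Let $c_1=2^{-40}$. Starting from $\X_t$, we stop the process when generation $t+\Delta$ is complete, when $8N$ losses have occurred, or when the current set fails to have level $c_1v$, whichever comes first. Before stopping, every point outside $\Nb$ is dominated, so $\F\subset\Nb$. By \eqref{eq:c0}, every birth has density at least $c_0c_1v/N$ on each $U_i$.

\emph{Step 1: many down-sets are never emptied.} Take any $v'$ disjoint down-sets, occupied or not, and let $Y$ be the number that have not yet passed from occupied to empty. By (L), a loss lowers $Y$ by at most one, and does so with conditional probability at most $Y/N$. By Chernoff's bound, $\lfloor N/4\rfloor$ losses at most halve $Y$, except with probability $e^{-cY}$. Forty such blocks cover $8N$ losses. Hence $Y\geq c_1v'$ up to the stopping time, except with probability $Ce^{-cv'}$. Applying this to $v$ occupied down-sets in each $U_i$, we see that the level causes stopping with probability at most $Ce^{-cv}$.

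\emph{Step 2: many losses require many records.} Partition $\Nb$ into Borel sets $B_j'\subset B_j$, and let $X_j=|\F\cap B_j'|$. Call a birth \emph{$j$-strong} if $X_j\geq N/(4m_0)$ at the start of its generation. By \eqref{eq:c0}, its density is then at least $c_0/(4m_0)$ on $O_j$. Call a birth a \emph{record} if, for some $j$, it is $j$-strong and lands at a currently undominated point of $B_j'$. Consider
\[
\Psi=\sum_j\big(X_j-\lceil N/(2m_0)\rceil\big)_+,
\]
which is initially at most $N$. By the choice of $\Nb$, except with probability $\Delta e^{-cN}$ no generation has more than $N/(4m_0)$ births in $\Nb$. In that case $\Psi$ can increase only at a record, and only by one. At a loss we have $|\F|>N$, so $\Psi$ drops by one with conditional probability at least $\frac12-m_0/N\geq\frac25$. Thus $8N$ losses produce at least $3N$ drops, except with probability $e^{-cN}$. As $\Psi\geq0$, they can then occur only if there are at least $2N$ records.

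\emph{Step 3: records are few.} For $x=\Phi(y,z)\in B_j'$, let $n(x)$ be the number of $j$-strong births, up to stopping, just before which $x$ is undominated. The conditional probabilities of the births being records add up to at most $M\int_\Nb n(x)\,dx$.

By Lemma~\ref{lem:lower}(a), each birth counted by $n(x)$ dominates $x$ with conditional probability at least $c|z|^D$. After such a birth, $n(x)$ stops growing until the down-set $\{x':x'\prec x\}$ is emptied. By (L), the number of times this down-set is emptied is stochastically at most binomial with parameters $8N$ and $1/N$. If $|z|^Dn(x)>i$, then by Chernoff's bound at least $ci/2$ of the counted births dominate $x$, except with probability $e^{-c'i}$. The down-set must then have been emptied at least $ci/2-1$ times. It follows that
\begin{equation}\label{eq:expmoment}
\E\exp\big(c|z|^Dn(x)\big)\leq C.
\end{equation}

Let $\rho=(\eta/\Delta)^{1/r}$. Since $n(x)\leq N\Delta$, the part of $B_j'$ with $|z|\leq\rho$ contributes at most $C\eta N$ to $M\int n$. We fix $\eta$ so that this is at most $N/(2m_0)$. On the part with $|z|>\rho$, the measure $|z|^{-D}dx$ has mass at most $C\rho^{r-D}\leq C\Delta^{1/\kappa}\leq Cv$. Jensen's inequality for this measure, together with \eqref{eq:expmoment}, gives
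\[
\E\exp\Big(\frac cv\int_{B_j'\cap\{|z|>\rho\}}n(x)\,dx\Big)\leq C.
\]
Hence $M\int_\Nb n\leq N$, except with probability $Ce^{-cN/v}$. By Chernoff's bound there are then fewer than $2N$ records, except with probability $e^{-cN}$. With Steps 1 and 2, this shows that the process completes generation $t+\Delta$ and keeps level $c_1v$, except with probability $Ce^{-cv}+Ce^{-cN/v}$.

\emph{Step 4: the level doubles.} By Lemma~\ref{lem:lower}(c), each $U_i$ contains $v'=4v/c_1$ disjoint down-sets of volume at least $cv^{-1/\alpha}$. As long as more than $2v$ of them have received no birth, the next birth lands in one of those with conditional probability at least
\[
c\cdot\frac vN\cdot v\cdot v^{-1/\alpha}=\frac{cv^{1-\kappa}}N,
\]
where $c$ does not depend on $C_1$. Over $N\Delta$ births these bounds add up to at least $cC_1v$, and we choose $C_1$ so that this is at least $2v'$. At most $v'$ such births can occur. So, except with probability $e^{-cv}$, a run that completes generation $t+\Delta$ leaves at most $2v$ of the down-sets without a birth. By Step 1, except with probability $Ce^{-cv}$, at least $c_1v'=4v$ of them are never emptied. At least $2v$ are therefore occupied by $\X_{t+\Delta}$.
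\end{proof}

\begin{theorem}\label{thm:drift}
Assume (H1)--(H3), and let all ties be broken uniformly at random. Let $U$ be an open set meeting $\Par$. Then with high probability $\X_t\cap U\neq\emptyset$ for all $t\leq\exp(N^{\alpha/3})$. Moreover, there are $c,C>0$ such that
\[
\Prob\big(|\X_t\cap U|<\eps N\big)\leq Ce^{-c/\eps}+C\exp(-cN^{\alpha/2})
\]
whenever $0<\eps<1$ and $1+C(\eps N)^\kappa\leq t\leq\exp(N^{\alpha/3})$.
\end{theorem}

\begin{proof}
We may assume that $N$ is large. Let $v_0=\lceil N^{\alpha/2}\rceil$. By Lemma~\ref{lem:lower}(c), each $U_i$ contains $v_0$ disjoint down-sets of volume at least $cN^{-1/2}$. So $\X_1$ has level $v_0$, except with probability $Cv_0e^{-c\sqrt N}$. Apply Lemma~\ref{lem:double} repeatedly with $v=v_0$, noting that $N/v_0\geq cv_0$. A union bound shows that, except with probability $C\exp(-cN^{\alpha/2})$, every population up to time $\exp(N^{\alpha/3})$ has level $v_1=\lceil c_1v_0\rceil$. This proves the first claim, and also the second if $\eps N\leq v_1$.

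Otherwise, let $2^iv_1<\eps N\leq2^{i+1}v_1$. Apply Lemma~\ref{lem:double} with $v=v_1,2v_1,\dots,2^iv_1$ on consecutive time intervals, the last of which ends at $t$. Their total length is at most $C(\eps N)^\kappa$, and the failure probabilities add up to at most $Ce^{-cv_1}+Ce^{-c/\eps}$. If no step fails, then $\X_t$ has level $\eps N$, and so $|\X_t\cap U|\geq\eps N$.
\end{proof}

\subsection{Discussion}

On the problems considered here, sorting does part of the work that is usually assigned to the secondary criterion. In the window of Theorem~\ref{thm:main}, the last admitted front is a vanishing fraction of the population, and crowding distance has no effect at leading order. Afterwards a secondary criterion may improve the spacing, but Theorem~\ref{thm:drift} shows that it is not needed to keep the Pareto set covered. The mechanism relies on $m\geq d$. If $m=d-1$, the Pareto set may have interior points, and sorting cannot distinguish between offspring that land in it.

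Several cases are not covered. We have not identified a limit law in generations of order $N^\kappa$ or later, nor for crossover when $m\leq3(d-1)$, where \eqref{eq:contract} gives no contraction. The kernel $q$ is fixed as $N\to\infty$, and Theorem~\ref{thm:small} takes the limit $\sigma\to0$ afterwards. Hypothesis (H3) excludes adaptive step sizes, and operators that copy some coordinates of a parent exactly. Hypothesis (H1) excludes Pareto sets on the boundary of $K$, for which we expect different exponents.

\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:chart}]
(a) Relabel so that $\lambda_d(p)>0$. Then $\nabla f_d(p)$ is a combination of $\nabla f_1(p),\dots,\nabla f_{d-1}(p)$, so these are independent by (H1). We can thus complete $y=(f_1,\dots,f_{d-1})$ to a system of coordinates near $p$. On the fiber of $y$ through $p$, the function $\lambda_df_d$ differs from $\lambda\cdot F$ by a constant. By (H1), it has a nondegenerate minimum at $p$. The Morse lemma with parameters now gives \eqref{eq:normal}. Where $z\neq0$ the map $F$ is a submersion, so all objectives can be decreased and the point is not in $\Par$.

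(b) At $z=0$ we have $\sum_{i<d}b_i\nabla f_i+\nabla f_d=0$, so $b_i=\lambda_i/\lambda_d$ on $\Par$. This is positive at $p$, and we can arrange that $b_i\geq c$ on $Y$. If $x,x'\in O$ and $F(x')\leqq F(x)$, then $y'\leqq y$ and
\[
c|y-y'|\leq h(y')-h(y)\leq|z|^2-|z'|^2,
\]
which is \eqref{eq:cone}. If $O'$ did not exist, compactness would give $x'\in K\setminus O$ with $F(x')\leqq F(p)$, contrary to regularity. If $x\in O'$ has $z=0$ and $F(x')\leqq F(x)$, then \eqref{eq:cone} forces $x'=x$. Since all $b_i$ are positive, $x$ is regular.

(c) Let $p=\Phi(y,0)$ be regular, let $\lambda=\lambda(p)$, and let $W=|\nabla f_1\wedge\dots\wedge\nabla f_{d-1}|(p)$, so that $J=\lambda_d^{d-1}bW$. For this fixed $y$ we have $\lambda\cdot F(\Phi(y,z))=\lambda\cdot F(p)+\lambda_d|z|^2$. Thus $\nabla_z\Phi$ maps $\R^r$ onto $\ker\nabla F(p)$ and pulls $H$ back to $\lambda_dI$, so its Jacobian is $\lambda_d^{r/2}(\det H)^{-1/2}$. On $(\ker\nabla F(p))^\perp$, the map $x\mapsto y$ has Jacobian $W$. Therefore
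\[
\phi=W^{-1}\lambda_d^{r/2}(\det H)^{-1/2},\qquad dy=W\Theta\,d\Ha\ \text{ on }\Par_0.
\]
The first identity gives $\phi/b=\lambda_d^{D/2}a$. Since $\alpha D/2=d-1$, the second gives
\[
\phi^\alpha b^{1-\alpha}\,dy=\lambda_d^{d-1}a^\alpha\,bW\Theta\,d\Ha=\Theta Ja^\alpha\,d\Ha.
\]
Finitely many charts cover $\Par$, so $w$ is bounded and $\nu$ is finite. As $w>0$ on the dense, relatively open set $\Par_0$, the support of $\nu$ is $\Par$.

By (b), for small $z$ only points of the regular chart compete in the definition of $\eps=\err(\Phi(y,z))$. Since $h$ is decreasing in each variable, $\eps$ solves $h(y-\eps\mathbf 1)-h(y)+\eps=|z|^2$. The left side equals $\eps(1+\sum b_i)+O(\eps^2)=\eps/\lambda_d+O(\eps^2)$, which gives the stated expansion.

(d) If $x\notin\Par$, a maximizer $p$ in the definition of $\err(x)$ belongs to $\Par$ and satisfies $F(p)<F(x)$. By (H2) we may replace $p$ by a regular point with the same property. The inequality persists in neighborhoods of $p$ and $x$, and the claim follows from the compactness of $S$.
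\end{proof}

\end{document}
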